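\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\KD}{\mathcal K_D}
\newcommand{\eps}{\varepsilon}

\title{\bfseries From sparse networks to independent covariates and back:\\ Layer-specific inference at any diverging degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much information must be lost when a layer of a multilayer network is replaced by nodal covariates. For the degree-corrected stochastic blockmodel, nothing is lost to first order once the average degree diverges, however slowly. We construct two sets of independent covariates whose log-likelihood ratios have, to first order, the cumulant generating functions of Poisson neighbor counts. The first set can be simulated from the layer, and the layer can be simulated from the second. Both simulations have vanishing total variation error and do not use the memberships. A constant proportion of the nodes, including entire communities, may have bounded degrees. The comparison applies to every bounded loss and every pattern of cross-layer mismatch. In the symmetric two-community model, it fails at every fixed degree. The proof adds a weak correlated Gaussian observation that is sufficient for the memberships and whose coordinates become independent when the edges are forgotten. As an application, we find the sharp boundary for detecting a mismatch between two layers.
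\end{abstract}

\section{Introduction}

A multilayer network records several kinds of relations among the same $n$ nodes. Its layers are adjacency matrices $A^{(1)},\ldots,A^{(L)}$, and layer $l$ has its own membership vector $\pi^{(l)}\in[K]^n$. The memberships may disagree across layers, and a node with many edges in one layer may have almost none in another. One may wish to estimate a single $\pi^{(l)}$, to test whether two of them coincide, or to find the nodes on which they differ.

\citet{SW} approach the first task by keeping the target layer and turning the other layers into nodal covariates. They prove that their spectral covariates give consistent estimates when the mismatch between layers is small. Their proposal raises a more basic question: is a network layer, as a statistical experiment, the same as a set of independent nodal covariates? If it is, the conversion can be made without loss, whatever the mismatch and whatever the inferential goal.

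There is a natural candidate for the covariates. If an oracle revealed all labels except that of node $i$, the remaining information would be the number of neighbors of $i$ in each community. These counts are approximately Poisson. The oracle, however, serves only one node at a time. When the average degree is $o(\log n)$, every method misclassifies $n^{1-o(1)}$ nodes, and many edges join two nodes with uncertain labels. A simulation that makes a small error at each such edge is far from correct in total variation.

Our key idea is to remove these interactions by adding information. We supplement the layer with a weak Gaussian observation of the labels, whose covariance is built from the edges. The quadratic term of its log-likelihood cancels the interactions exactly. We then show that, after the edges are forgotten, this observation is close in total variation to a vector with independent coordinates. The error bound does not accumulate over the nodes.

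Poisson neighbor counts determine the exact recovery threshold of \citet{AS}. One-node testing problems also give the minimax exponents of \citet{ZZ} and \citet{GMZZ}, and those of \citet{CLM} for layers with randomly perturbed memberships. Weak recovery thresholds for multilayer models are studied by \citet{YLS} and \citet{GHL}. Each of these results concerns one loss and one model for the memberships. Work on networks with covariates, such as \citet{SN}, \citet{AFW} and \citet{HW}, takes conditionally independent covariates as given.

A different line of work compares whole experiments \citep{LC}. Its best-known results relate regression and density estimation to white noise \citep{BLow,Nu}. Simulations in total variation also underlie reductions between planted problems \citep{BBH}. We use the same notion to compare a network with independent observations on its nodes.

Our contributions are as follows.
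\begin{itemize}
\item First, we place a degree-corrected layer between two independent-covariate experiments that agree to first order (Theorem~\ref{thm:main}). The average degree may diverge arbitrarily slowly, and no lower bound is imposed on the smallest degree.
\item Second, we deduce a comparison of optimal risks for every decision problem with bounded loss, with no condition on the mismatch (Corollary~\ref{cor}). In the symmetric two-community model, a diverging degree is also necessary (Proposition~\ref{prop}).
\item Third, we determine how many nodes must switch community before a mismatch between two layers can be detected (Theorem~\ref{thm:test}).
\end{itemize}

The results concern information about the memberships. The degree parameters and the connectivity matrix are treated as known, and we do not claim that the simulations run in polynomial time. Lower bounds obtained from them remain valid when these parameters are unknown.

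\section{Network layers and nodal covariates}

\subsection{Layers with heterogeneous degrees}

Given the memberships, the layers are independent, and each follows a degree-corrected stochastic blockmodel \citep{KN}. Our conversions act on one layer at a time, so we drop the layer index. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means
\[
P_{ij}=\theta_i\theta_jB_{\pi(i)\pi(j)},\qquad \theta_i>0 .
\]
Put
\[
T=\sum_i\theta_i,\qquad \lambda_i=T\theta_i,\qquad d=T^2/n .
\]
Up to constant factors, $\lambda_i$ is the expected degree of node $i$ and $d$ is the average degree.

Let $v$ be a fixed probability vector on $[K]$, giving the limiting share of $T$ held by each community. Let $\KD=\{k:v_k>0\}$. The communities outside $\KD$ are extremely sparse, although they may contain many nodes. We fix a partition $[n]=\cD\cup\cS$, where $\cS$ holds the low-degree nodes, and write $w=T^{-1}\sum_{i\in\cS}\theta_i$. For a sequence $\zeta_n\to0$, the parameter space is
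\[
\Omega=\Big\{\pi\in[K]^n:\ \pi(\cD)\subset\KD,\quad
\max_a\Big|T^{-1}\sum_{i:\pi(i)=a}\theta_i-v_a\Big|\le\zeta_n\Big\}.
\]
Let $\cG$ be the group of permutations of $[K]$ that preserve $B$ and $v$. For $\kappa\in\cG$, the layer has the same law under $\pi$ and $\kappa\circ\pi$.

\subsection{Asymptotically Poisson covariates}

A \emph{covariate experiment} $X$ is specified by laws $Q_{ia}$, for $i\in[n]$ and $a\in[K]$. An unobserved $\kappa$ is drawn uniformly from $\cG$, and we observe independent variables $X_i\sim Q_{i,\kappa(\pi(i))}$. The permutation only reproduces the ambiguity in community names that the layer also has.

We measure the information at node $i$ by
\[
\Lambda_i(\alpha)=\log\int\prod_{a=1}^K(dQ_{ia})^{\alpha_a},
\qquad \alpha\in\mathbb R^K,\quad \sum_a\alpha_a=1 .
\]
This is the joint cumulant generating function of the log-likelihood ratios. It determines the Chernoff information and the R\'enyi divergences of all orders. The oracle counts of a node with label $a$ are $\Poi(\lambda_i\Gamma_{ak})$, $k\in\KD$, where $\Gamma_{ak}=B_{ak}v_k$. For these counts $\Lambda_i=\lambda_i\psi$, with
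\[
\psi(\alpha)=\sum_kv_k\Big(\prod_aB_{ak}^{\alpha_a}-\sum_a\alpha_aB_{ak}\Big).
\]

\begin{definition}
A sequence of covariate experiments is \emph{asymptotically Poisson} if, for every $\alpha$, $\max_i|\Lambda_i(\alpha)/\lambda_i-\psi(\alpha)|\to0$.
\end{definition}

\begin{definition}
For two sequences of experiments indexed by $\pi\in\Omega$, write $E\succeq F$ if there are Markov kernels $\mathsf M_n$, not depending on $\pi$, such that $\sup_{\pi\in\Omega}\mathrm{TV}(\mathsf M_nE_\pi,F_\pi)\to0$.
\end{definition}

\subsection{Construction of the covariates}\label{sec:cons}

Fix a small $\eps>0$. Let $N=(1-\eps)I_K+(\eps/K)11^\top$, and let $N_D$ be the analogous matrix indexed by $\KD$. The lower experiment $X^-(\eps)$ gives a node $i$ with label $a$ the independent counts
\begin{equation}\label{eq:lower}
\Poi\{(1-\eps)(1-2\eps)\lambda_i(\Gamma N_D)_{ak}\},\qquad k\in\KD .
\end{equation}
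Thus a small fraction of the oracle counts is discarded or recorded under a wrong community.

A \emph{look of precision $t$} at the label $a$ is a draw from $\cN(te_a,tI_K)$. The upper experiment $X^+(\eps)$ gives a node $i$ with label $a$ three observations.
\begin{enumerate}
\item \emph{Main counts} $Z_{ik}$. They are independent Poisson variables with means $(1+\eps)\lambda_i\Gamma_{ak}$, $k\in\KD$, if $i\in\cD$. The means are $(1+\eps)\lambda_i(BN^{-1})_{ak}(Nv)_k$, $k\in[K]$, if $i\in\cS$.
\item Independent \emph{reserve counts} $\Poi(\sqrt w\,\lambda_iN_{ak})$, $k\in[K]$.
\item Given the counts, a look of precision $\eps(3\lambda_i+\sum_kZ_{ik})$.
\end{enumerate}
When $\eps$ is small and $w$ is much smaller, both experiments are small perturbations of the oracle counts.

\section{Theoretical Analysis}

\subsection{Assumptions}

\begin{assumption}\label{a1}
The matrix $B$ is fixed and symmetric, with positive entries. Its submatrix $B_D$ indexed by $\KD$ has distinct rows. Every permutation of $\KD$ that preserves $B_D$ and $v$ extends to an element of $\cG$.
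\end{assumption}

\begin{assumption}\label{a2}
We have $d\to\infty$, $d\le n^{1/4}$ and $\max_i\lambda_i=O(d)$. Moreover, $w\to0$, and $\lambda_i\ge\sqrt d$ for all $i\in\cD$.
\end{assumption}

If every $v_k$ is positive, the last sentence of each assumption is no restriction. Indeed, we may then take $\cS=\{i:\lambda_i<\sqrt d\}$, which gives $w\le d^{-1/2}$. If some $v_k$ vanish, the corresponding communities must lie in $\cS$. This covers the degree structure of \citet{SW}, in which $d\asymp\log n$ and some communities have degrees $o(\log n/\log\log n)$.

\subsection{Comparison of a layer with covariates}

\begin{theorem}[Layers and covariates]\label{thm:main}
Suppose Assumptions~\ref{a1} and \ref{a2} hold. For every sufficiently small fixed $\eps>0$,
\begin{equation}\label{eq:main}
X^+(\eps)\ \succeq\ A\ \succeq\ X^-(\eps).
\end{equation}
There is also a sequence $\eps_n\to0$ for which \eqref{eq:main} holds and both $X^\pm=X^\pm(\eps_n)$ are asymptotically Poisson.
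\end{theorem}

The right inequality says that both endpoints of an edge can use it, and that their covariates can nevertheless be made independent. The left inequality says that the rest of the graph, including its paths and cycles, adds no information to first order. Since $d$ may diverge arbitrarily slowly, a large constant degree already makes the simulation errors small for all large $n$.

\begin{corollary}[Arbitrary mismatch]\label{cor}
Let a fixed number of layers satisfy Assumptions~\ref{a1} and \ref{a2}, each with its own parameters. Suppose they are observed with any other data that are independent of them given the memberships. Consider any loss with values in $[0,1]$ and any set of membership vectors with $\pi^{(l)}\in\Omega^{(l)}$ in these layers. Let $r$ be the minimax risk on that set, or the Bayes risk for any prior on it. Let $r^\pm$ be the same risk when these layers are replaced by their covariates $X^\pm$. Then
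\[
r^+-o(1)\le r\le r^-+o(1),
\]
where the $o(1)$ term does not depend on the loss, the set or the prior.
\end{corollary}

The other data may include the target layer, on which no degree condition is then needed. Corollary~\ref{cor} therefore justifies the reduction proposed by \citet{SW}, with the covariates \eqref{eq:lower} in place of spectral ones. Although the error is additive, the corollary also controls small misclustering rates: take as loss the indicator that the number of mistakes exceeds a given level.

The \emph{symmetric model} has $K=2$, $v=(1/2,1/2)$, $\lambda_i=d$, $\cS=\emptyset$ and $\zeta_n=n^{-1/3}$. Its connectivity is $B_{11}=B_{22}=a$ and $B_{12}=b$, for distinct positive constants $a$ and $b$.

\begin{proposition}[Necessity]\label{prop}
In the symmetric model with any fixed $d>0$, no asymptotically Poisson $X$ satisfies $A\succeq X$.
\end{proposition}

\subsection{A sufficient statistic with independent coordinates}

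The left inequality in \eqref{eq:main} is the harder one. We first color the nodes with a noisy copy of their labels. Given the colored degrees, the layer is a random matching of half-edges. Its log-likelihood is a quadratic form in the vector $x$ of label indicators, up to a term that does not involve the matching. An observation $H\sim\cN(\Sigma x,\Sigma)$ contributes $H^\top x-x^\top\Sigma x/2$ to the log-likelihood. We choose the off-diagonal part of $\Sigma$ so that the dependence on the matching cancels, which makes $H$ sufficient. Because the centered matching has a small spectral norm, the diagonal of $\Sigma$ can be small. This is the Hubbard--Stratonovich transformation, used in a similar form for spin systems by \citet{BB}.

Given the matching, $H$ is far from having independent coordinates. To use the randomness of the matching, we group the half-edges into bundles of equal size, which are exchangeable. The following lemma then applies. Its bound does not depend on the number of coordinates.

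\begin{lemma}[Shuffling]\label{lem:shuffle}
Let $P_1,\ldots,P_p$ have densities $1+g_1,\ldots,1+g_p$ with respect to a law $Q$. With norms in $L^2(Q)$, put
\[
\beta_1=\frac1p\sum_c\|g_c\|^2,\qquad \beta_2=\frac1p\Big\|\sum_cg_c\Big\|^2 .
\]
Let $\bar P$ be the law of independent draws from $P_1,\ldots,P_p$, listed in uniformly random order. If $\beta_1\le1/2$, then
\[
1+\chi^2(\bar P\,\|\,Q^{\otimes p})\le e^{2\beta_2}/(1-\beta_1).
\]
\end{lemma}

Lemma~\ref{lem:shuffle} adapts the permanent method of \citet{HN} to a reference law that need not be the average of the $P_c$. This allows us to condition on the correlated part of $H$ and to use only its second moments.

\section{Detecting cross-layer mismatch}

Consider two layers from the symmetric model, with a common $d$ and constants $(a_l,b_l)$, $l=1,2$. Let $q_{12}$ be the proportion of nodes whose labels differ, minimized over the two ways of matching the community names. We test
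\[
H_0:q_{12}=0\qquad\text{against}\qquad H_1:nq_{12}\ge s .
\]
For $t\ge0$, define
\[
\varphi_l(t)=\tfrac12\{a_l(a_l/b_l)^t+b_l(b_l/a_l)^t-a_l-b_l\},\qquad
\varphi(t)=\min_{0\le r\le t}\{\varphi_1(r)+\varphi_2(t-r)\},
\]
and define $s^*$ by
\[
\log s^*=\max_{0\le t\le1}\frac{t\log n-d\varphi(t)}{1+t}.
\]

\begin{theorem}[Detection boundary]\label{thm:test}
Suppose $d\to\infty$ and $d\le n^{1/4}$, and fix $c>0$. If $s\ge s^*e^{cd}$, some test has vanishing worst-case errors of both types. If $1\le s\le s^*e^{-cd}$, the two worst-case errors of every test sum to at least $1-o(1)$.
\end{theorem}

For identical connectivity matrices and $d=o(\log n)$, the boundary is
\[
s^*=\sqrt n\,\exp\Big\{-\frac d2\Big(\frac{a^{3/2}}{b^{1/2}}+\frac{b^{3/2}}{a^{1/2}}-a-b\Big)\Big\}.
\]
It is governed by the R\'enyi divergence of order $3/2$, whereas misclustering rates are governed by order $1/2$. At the other end, $s^*=1$ exactly when $d(a-b)\log(a/b)\ge2\log n$. This is weaker than the condition $d(\sqrt a-\sqrt b)^2\ge2\log n$ that marks the exact recovery threshold. \citet{GVNS} studied this testing problem and obtained bounds on the order of the required signal strength. Theorem~\ref{thm:test} identifies the constant.

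\appendix
\section*{Supplemental Materials}

\section{Preliminaries}

We fix $\eps$ until Section~\ref{sec:rest}. Constants $c,C>0$ may depend on $\eps$ and on the model constants. All estimates are uniform in $\pi\in\Omega$. Two laws are \emph{close} if their total variation distance is $o(1)$. Assumption~\ref{a2} gives $\theta_i^2\le Cd/n$ and $\sum_i\theta_i^2\le Cd$. The squared Hellinger distance between Poisson vectors with means $\mu,\mu'$ is at most
\begin{equation}\label{eq:hell}
\sum_j\Big(\sqrt{\mu_j}-\sqrt{\mu_j'}\Big)^2\le\sum_j(\mu_j-\mu_j')^2/\mu_j .
\end{equation}

The \emph{Poisson network} has $\Poi(P_{ij}/2)$ arcs with tail $i$ and head $j$, independently for all ordered pairs, including $i=j$. Deleting loops, directions and multiplicities gives a graph with edge probabilities $1-e^{-P_{ij}}$. This graph is close to $A$, because their squared Hellinger distance is $O(\sum P_{ij}^3)=O(d^3/n)$.

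\begin{proof}[Proof of Lemma~\ref{lem:shuffle}]
Let $G$ be the Gram matrix of the functions $1+g_c$. Expanding the square gives $1+\chi^2=\operatorname{per}(G)/p!$. Let $z$ be a circular complex Gaussian vector with covariance $G$, and let $\gamma_0\ge\gamma_1\ge\cdots$ be the eigenvalues of $G/p$. Wick's formula and the arithmetic--geometric mean inequality give
\[
\operatorname{per}(G)=E\prod_c|z_c|^2\le E(\|z\|^2/p)^p
=p!\sum_{k_0+k_1+\cdots=p}\ \prod_r\gamma_r^{k_r}.
\]
The last equality holds because $\|z\|^2/p$ is a sum of independent exponential variables with means $\gamma_r$.

Each $g_c$ is orthogonal to $1$. Hence the nonzero $\gamma_r$ are the nonzero eigenvalues of
\[
\begin{pmatrix}1&\bar g^\top\\ \bar g&S\end{pmatrix},\qquad
\bar g=\frac1p\sum_cg_c,\quad S=\frac1p\sum_cg_c\otimes g_c .
\]
Here $\|\bar g\|^2=\beta_2/p$ and $\operatorname{tr}S=\beta_1$. Thus $\gamma_0\ge1$ and $\sum_{r\ge1}\gamma_r\le\beta_1$. The Schur complement gives $\gamma_0-1\le\|\bar g\|^2/(1-\beta_1)\le2\beta_2/p$. Therefore
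\[
\operatorname{per}(G)/p!\le\gamma_0^p\prod_{r\ge1}(1-\gamma_r)^{-1}\le e^{2\beta_2}/(1-\beta_1).\qedhere
\]
\end{proof}

For a coloring $y:\cD\to\KD$, define
\[
V_{ak}=\sum_{i\in\cD}\theta_i1\{\pi(i)=a,\ y_i=k\},\qquad a,k\in\KD .
\]
In products with $V$, the summed indices of $B$ range over $\KD$. From now on $l$ denotes a color, except in Section~\ref{sec:testproof}. \emph{Block} $(k,l)$ consists of the arcs from color $k$ to color $l$. For fixed $y$, the blocks are independent. Block $(k,l)$ has $m\sim\Poi(\mu_{kl})$ arcs, where $\mu_{kl}=(V^\top BV)_{kl}/2$, and these arcs are i.i.d.\ given $m$.

\begin{lemma}\label{lem:ends}
Suppose $V/T\to\diag(v_k:k\in\KD)$. Uniformly in $m$, the multisets of tails and of heads in block $(k,l)$ are jointly close to two independent samples of size $m$. Their laws are proportional to $\theta_i1\{y_i=k\}(BV)_{\pi(i)l}$ and $\theta_j1\{y_j=l\}(BV)_{\pi(j)k}$, respectively.
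\end{lemma}

\begin{proof}
These are the two marginals of the law of one arc. Let $1,\sigma_1,\sigma_2,\ldots$ be the singular values of its density with respect to the product of the marginals. We use the formula of \citet{BH}; see also \citet[Theorem~1 and Remark~1]{JWX}. It states that the likelihood ratio of the two multisets has second moment equal to the coefficient of $z^m$ in $(1-z)^{-1}\prod_{r\ge1}(1-z\sigma_r^2)^{-1}$. This coefficient is at most $\prod_{r\ge1}(1-\sigma_r^2)^{-1}$.

The density is bounded and depends only on the labels of the two ends. These labels are $(k,l)$ with probability $1-o(1)$, and the density is then $1+o(1)$. So $\sum_{r\ge1}\sigma_r^2$, which is the variance of the density, tends to zero.
\end{proof}

\section{From covariates to the layer}

We simulate the Poisson network from $X^+(\eps)$. Since its law is invariant under $\cG$, we may take $\kappa$ to be the identity. By sampling a Brownian bridge, a look of precision $t$ can be split into independent looks whose precisions sum to at most $t$.

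\paragraph{Step 1: Colors and volumes.}
At each $i\in\cD$, split off two looks of precision $\eps\lambda_i$. They are independent of the counts. Decode each by its largest coordinate in $\KD$. Each decoded label is wrong with probability at most $e^{-c\sqrt d}$.

Let $y_i$ be the first decoded label, replaced with probability $1/d$ by a uniform element of $\KD$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:V}
V_{kk}=\{v_k+o(1)\}T,\qquad V_{ak}\asymp T/d\quad(a\ne k).
\end{equation}
The second decoded label has a known confusion matrix. Inverting it gives an unbiased estimate of $e_{\pi(i)}$ with mean squared error $O(e^{-c\sqrt d})$. Summing these estimates with weights $\theta_i1\{y_i=k\}$ gives $\widehat V$ with
\begin{equation}\label{eq:Vhat}
E\|\widehat V-V\|^2\le Cde^{-c\sqrt d}.
\end{equation}
At each $i\in\cS$, a look of precision $\eps\lambda_i$, divided by $\eps\lambda_i$, is unbiased for $e_{\pi(i)}$. We can therefore estimate $\sum_{i\in\cS}\theta_ie_{\pi(i)}$ with mean squared error $K\sum_{i\in\cS}\theta_i^2/(\eps\lambda_i)=Kw/\eps\to0$. We condition on $y$ and on these estimates.

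\paragraph{Step 2: Edges that meet $\cS$.}
Suppose we have independent Poisson counts with means $hf_i$ and $h'g_j$, where $h,h'$ are known. Put $F=\sum f_i$ and $G=\sum g_j$. Assume that $G\le h$, $F\le CG$ and $F/h'\to0$, and that we have an independent estimate $\widehat G=G+o_P(1)$ in $[0,h]$.

Keep each point of the first family with probability $\widehat G/h$. Join it to a point of the second family, drawn without replacement. By \eqref{eq:hell}, replacing $\widehat G$ by $G$ changes the law by $o(1)$. The numbers of needed and available points are then independent variables $Y\sim\Poi(FG)$ and $Y'\sim\Poi(h'G)$. We have $P(Y>Y')\le E\{Y/(Y'+1)\}\le F/h'$. So the result is close to a multigraph with independent $\Poi(f_ig_j)$ edges.

For the edges between $\cS$ and $\cD$, use $B=(BN^{-1})N$. For each $k\in[K]$, take
\[
f_i=\theta_i(BN^{-1})_{\pi(i)k}\quad(i\in\cS),\qquad g_j=\theta_jN_{\pi(j)k}\quad(j\in\cD).
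\]
The main counts on $\cS$ give $h=(1+\eps)T(Nv)_k$, and the reserve counts on $\cD$ give $h'=\sqrt w\,T$. The conditions hold because $F=O(wT)$ and $G=\{(Nv)_k+o(1)\}T$.

For the arcs within $\cS$, use $B=NB'N$, where $B'=N^{-1}BN^{-1}$ has positive entries for small $\eps$. For each $k,l\in[K]$, take $f_i=\theta_iB'_{kl}N_{\pi(i)k}/2$ and $g_j=\theta_jN_{\pi(j)l}$ on $\cS$. Split the reserve counts on $\cS$ into $2K^2$ independent parts. Then $h,h'\asymp\sqrt w\,T$ and $F,G\asymp wT$. In both cases Step~1 supplies $\widehat G$. Superposing the multigraphs gives all edges that meet $\cS$.

\paragraph{Step 3: A sufficient statistic for one block.}
Steps 3--5 concern the true Poisson network. Fix a block $(k,l)$. Its \emph{degrees} are the numbers of its tails and heads at each node. Number the tails, and the heads, at each node in random order. Given the degrees, the block is a perfect matching of $m$ tails with $m$ heads. Its probability is proportional to
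\begin{equation}\label{eq:tilt}
\exp\Big\{\sum_{\text{arcs }(i,j)}J_{\pi(i)\pi(j)}\Big\},\qquad
J_{ab}=\log\frac{B_{ab}B_{kl}}{B_{al}B_{kb}} .
\end{equation}
Note that $J_{ab}=0$ if $a=k$ or $b=l$.

Let $R=\lfloor d^{1/8}\rfloor$. At each node, group consecutive tails into \emph{bundles} of size $R$, and leave the fewer than $R$ remaining tails as \emph{singles}. Do the same for heads. Bundles and singles are called \emph{units}. A unit $c$ has a size $s_c$ and the label $\pi(c)$ of its node. Its precision is $t_c=\eps R$ for a bundle and $t_c=R$ for a single.

For a tail unit $c$ and a head unit $c'$, let $M_{cc'}$ be the number of arcs between them, and let $\bar M_{cc'}=s_cs_{c'}/m$. Define a symmetric matrix $\Sigma$ with $K\times K$ blocks by
\[
\Sigma_{cc}=t_cI_K\ \text{ for every unit},\qquad
\Sigma_{cc'}=\Sigma_{c'c}^\top=(M_{cc'}-\bar M_{cc'})J\ \text{ for such a pair}.
\]
All other blocks are zero. Write $I+W$ for the matrix with blocks $\Sigma_{cc'}/\sqrt{t_ct_{c'}}$. Step~4 shows that $\|W\|=o_P(1)$. Hence there is a deterministic $\eta=\eta_n\to0$, not depending on $\pi$, with $P(\|W\|>\eta)\to0$.

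Let $x=(e_{\pi(c)})_c$. If $\|W\|\le\eta$, draw $H\sim\cN(\Sigma x,\Sigma)$. Otherwise let $H$ be the matching itself. In the first case, the density of $H$ is the $\cN(0,\Sigma)$ density times
\[
\exp\Big\{H^\top x-\frac12\sum_ct_c-\sum_{c,c'}(M_{cc'}-\bar M_{cc'})J_{\pi(c)\pi(c')}\Big\}.
\]
The term containing $M$ cancels \eqref{eq:tilt}, and $\bar M$ depends only on the degrees. By the factorization theorem, the law of the matching given the degrees and $H$ does not depend on $\pi$. It therefore suffices to simulate the degrees and $H$.

\paragraph{Step 4: The norm of $W$.}
Condition on the degrees. For sets $U$ of tail bundles and $U'$ of head bundles, let $e(U,U')$ and $\bar e(U,U')$ be the sums of $M$ and $\bar M$ over $U\times U'$. Put $u=\max(|U|,|U'|)$. Fix $\delta\in(0,1)$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:disc}
|e(U,U')-\bar e(U,U')|\le\delta Ru\qquad\text{for all }U,U'.
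\end{equation}

Exchanging the heads of two arcs changes \eqref{eq:tilt} by a bounded factor. Given $j$ matched pairs, any further pair is thus matched with probability at most $C/(m-j)$. It follows that any $r$ specified pairs are all matched with probability at most $(C/m)^r$.

First suppose $\rho=Ru/m\le\gamma$, where $\gamma\le\delta$ is a small constant depending on $\delta$. Then $\bar e(U,U')\le\delta Ru$. With $r=\lceil\delta Ru\rceil$,
\[
P\{e(U,U')\ge r\}\le\binom{R^2u^2}{r}(C/m)^r\le(C\rho/\delta)^r\le\rho^{\delta Ru/2}.
\]
There are at most $(e/\rho)^{2u}$ pairs $U,U'$ for each $u$. The total failure probability is at most $\sum_{u\ge1}(e^2\gamma^{\delta R/2-2})^u$, which tends to zero because $R\to\infty$.

Next suppose $\rho>\gamma$. Under a uniform matching, $e(U,U')$ is hypergeometric with mean $\bar e(U,U')$. It deviates by more than $\delta\gamma m$ with probability at most $2e^{-2\delta^2\gamma^2m}$, by Hoeffding's inequality. There are at most $4^{m/R}$ pairs $U,U'$. By \eqref{eq:V}, only $O_P(m/d)$ tails have a label other than $k$. So the law \eqref{eq:tilt} has density at most $e^{O_P(m/d)}$ with respect to the uniform law. Since $m\asymp nd$ with probability $1-o(1)$, this proves \eqref{eq:disc}.

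The left side of \eqref{eq:disc} is also at most $R\min(|U|,|U'|)$. It is therefore at most $\sqrt\delta R\sqrt{|U||U'|}$. We now use Lemma~3.3 of \citet{BL}. It concerns a symmetric matrix with zero diagonal and absolute row sums at most $\Delta$. If its bilinear form is at most $\tau\|z\|\|z'\|$ in absolute value on all $0$--$1$ vectors, with $\tau\le\Delta$, then its norm is $O(\tau\{1+\log(\Delta/\tau)\})$. Apply this to the symmetric dilation of the bundle part of $M-\bar M$, with $\Delta=2R$ and $\tau=\sqrt\delta R$. As $\delta$ is arbitrary, that part has norm $o_P(R)$. It contributes $o_P(1)$ to $\|W\|$.

Finally, the matrix with entries $(M_{cc'}-\bar M_{cc'})/\sqrt{s_cs_{c'}}$ has norm at most $2$, by the Schur test. The ratio $t_c/s_c$ equals $\eps$ for bundles and $R$ for singles. So the parts of $W$ that involve singles have norm $O\{(\eps R)^{-1/2}\}$. Hence $\|W\|=o_P(1)$.

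\paragraph{Step 5: Forgetting the matching.}
We treat tail units; head units are symmetric. Let $\bar\jmath$ be the average of $Je_b$ over the labels $b$ of all $m$ heads. On the event $\|W\|\le\eta$,
\begin{equation}\label{eq:H}
H_c=t_ce_{\pi(c)}-s_c\bar\jmath+\sqrt{t_c}\,(u_c+\xi_c),\qquad
u_c=t_c^{-1/2}\sum_{r=1}^{s_c}Je_{b_{cr}} .
\end{equation}
Here $b_{cr}$ is the label of the head matched to the $r$th tail of $c$, and $\xi\sim\cN(0,I+W)$ given the matching. On the complementary event we redefine $H$ by \eqref{eq:H}, with $W$ replaced by $0$. This changes its law by $o(1)$.

Given only the tail degrees, the labels $b_{cr}$ are independent, and
\begin{equation}\label{eq:partner}
P(b_{cr}=b)\propto B_{\pi(c)b}V_{bl}.
\end{equation}
Define the \emph{reference law}, given both the tail and the head degrees, by \eqref{eq:H} with two changes. All $b_{cr}$, on both sides, are drawn independently from their laws \eqref{eq:partner}, and $\xi$ is an independent standard Gaussian vector. We show that the degrees and $H$ are jointly close to the degrees and a reference draw.

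Divide the units into at most $4K$ classes, according to side, kind (bundle or single) and label. Given the degrees, the law of $(u_c+\xi_c)_c$ is invariant under permutations within each class. Write
\[
\xi=\sqrt\eta\,\xi'+\sqrt{1-\eta}\,\xi'',
\]
where $\xi''$ is an independent standard Gaussian vector and, given the matching, $\xi'\sim\cN(0,\Xi)$ with $\Xi=I+W/\eta$. The matrix $\Xi$ has identity diagonal blocks and eigenvalues in $[0,2]$.

Condition on the matching and on $\xi'$, and shuffle each class independently. Each class then has the law $\bar P$ of Lemma~\ref{lem:shuffle}, with
\[
P_c=\cN\{u_c+\sqrt\eta\,\xi'_c,\ (1-\eta)I_K\}.
\]
Let $Q$ be the reference law of $u_c+\xi_c$ in that class. By convexity of total variation, it is enough to show that $\beta_1,\beta_2\to0$ in probability in each class. For a tail class we take expectations given the tail degrees, which fix its size $p$.

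Let $m_c$ count the labels $b_{cr}$ that differ from $l$. By \eqref{eq:V} and \eqref{eq:partner}, it is binomial with at most $R$ trials and success probability $O(1/d)$. Also $\|u_c\|^2\le Cm_c^2/t_c\le Cm_c$, since $m_c\le s_c\le t_c/\eps$. As $R/d\to0$, we obtain $q_0=P(u_c=0)\to1$ and $Ee^{2\|u_c\|^2}\to1$. Now $Q\ge q_0\,\cN(0,I_K)$, and each $\xi'_c$ is standard Gaussian given the matching. A Gaussian integral gives
\begin{align*}
1+E\|g_c\|^2&\le q_0^{-1}(1-\eta^2)^{-K/2}\,E\exp\big(\|u_c+\sqrt\eta\,\xi'_c\|^2\big)\\
&\le q_0^{-1}(1-\eta^2)^{-K/2}(1-4\eta)^{-K/2}\,Ee^{2\|u_c\|^2}\longrightarrow1 .
\end{align*}
Thus $E\beta_1\to0$.

For $\beta_2$, we use that, given the matching,
\begin{equation}\label{eq:var}
\operatorname{Var}\sum_cf_c(\xi'_c)\le2\sum_c\operatorname{Var}f_c(\xi'_c)
\end{equation}
for all square-integrable $f_c$. To see this, expand each $f_c$ in Hermite polynomials. In degree $r\ge1$ the covariance is given by the block matrix $(\Xi_{cc'}^{\otimes r})$. The matrix $2I-(\Xi_{cc'}^{\otimes r})$ is a principal submatrix of $(2I-\Xi)\otimes\Xi^{\otimes(r-1)}$, so it is positive semidefinite. This proves \eqref{eq:var}.

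Let $\tilde g_c$ be the mean of $g_c$ given the matching. It is a function of $u_c$ alone. Given the tail degrees, the $\tilde g_c$ are independent, and they have mean zero because $EP_c=Q$. Applying \eqref{eq:var} to each coordinate in $L^2(Q)$ gives
\[
E\Big\|\sum_cg_c\Big\|^2\le2\sum_cE\|g_c-\tilde g_c\|^2+\sum_cE\|\tilde g_c\|^2\le2\sum_cE\|g_c\|^2 .
\]
Hence $E\beta_2\le2E\beta_1\to0$, as required.

\paragraph{Step 6: Simulating the reference law.}
For $i\in\cD$, regard $Z_{ib}$ as a number of points of type $b$ at node $i$. Send each such point to at most one pool. For each color $l$, it goes to the tail pool of block $(y_i,l)$ with probability
\[
\frac{(1+\eps/2)\widehat V_{bl}}{2(1+\eps)Tv_b},
\]
and to the head pool of block $(l,y_i)$ with the same probability. By \eqref{eq:V} and \eqref{eq:Vhat}, these numbers are positive and sum to less than one, with probability $1-o(1)$. For block $(k,l)$, draw $m\sim\Poi\{(\widehat V^\top B\widehat V)_{kl}/2\}$. Take $m$ points in random order from each of its two pools.

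By \eqref{eq:hell} and \eqref{eq:V}, replacing $\widehat V$ by $V$ in these operations costs $O(d\|\widehat V-V\|^2)=o_P(1)$ in squared Hellinger distance. After this replacement, the pools are independent and have sizes $\Poi\{(1+\eps/2)\mu_{kl}\}$. They are large enough with probability $1-o(1)$. The points $(i,b)$ of the tail pool are i.i.d.\ with law proportional to $\theta_i1\{y_i=k\}B_{\pi(i)b}V_{bl}$. By Lemma~\ref{lem:ends}, the selected points give degrees close to the true ones. Given these degrees, their types are independent and have exactly the laws \eqref{eq:partner}.

Form the units as in Step~3. For a tail unit $c$, output a look of precision $t_c$ at its node, plus the sum of $Je_b$ over the types of its points, minus $s_c\hat\jmath$. Head units are treated symmetrically. Here $\hat\jmath$ is the plug-in estimate of $E\bar\jmath$, which is a smooth function of $V/T$. Over all blocks, node $i$ uses precision at most $\eps\sum_bZ_{ib}+2KR^2$. This is available, since $2KR^2\le\eps\lambda_i$ for large $d$.

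The output has the reference law, except that $\hat\jmath$ replaces $\bar\jmath$. Given the points, this shift of Gaussian means has Kullback--Leibler divergence
\[
\sum_c\frac{s_c^2}{2t_c}\|\hat\jmath-\bar\jmath\|^2\le\frac m{2\eps}\|\hat\jmath-\bar\jmath\|^2=O_P\big(d^{-1}+\|\widehat V-V\|^2\big)=o_P(1).
\]
We used that $\bar\jmath$ averages $m\asymp T^2$ bounded i.i.d.\ terms, each nonzero with probability $O(1/d)$. Steps 3 and 5 now produce a block close to the true one. The blocks and Step~2 use independent counts and looks. This proves $X^+(\eps)\succeq A$. \qed

\section{From the layer to covariates}

In Steps 1--3 we work with the Poisson network. Step~4 returns to binary edges.

\paragraph{Step 1: Colors.}
Put each arc within $\cD$ into a pilot matrix $A^\circ$ with probability $\eps$. The other arcs are independent of $A^\circ$. Write $P(\pi)$ for the matrix $(P_{ij})_{i,j\in\cD}$. As in \citet{GV}, Bernstein's inequality and a union bound over pairs of sign vectors give
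\[
\|A^\circ-\eps P(\pi)/2\|_{\infty\to1}=O_P(n\sqrt d)=o_P(T^2).
\]
Let $y$ minimize $\|A^\circ-\eps P(y)/2\|_{\infty\to1}$ over the restrictions to $\cD$ of elements of $\Omega$. Then $\|P(y)-P(\pi)\|_{\infty\to1}=o_P(T^2)$. Testing against indicator vectors gives $V_{ak}V_{bl}|B_{ab}-B_{kl}|=o_P(T^2)$.

Thus every limit point $\nu$ of $V/T$ has both marginals equal to $v$, and $B_{ab}=B_{kl}$ whenever $\nu_{ak}\nu_{bl}>0$. Since the rows of $B_D$ are distinct, each row and each column of $\nu$ has exactly one positive entry. The resulting permutation preserves $B_D$ and $v$, so it extends to some $\kappa\in\cG$. Condition on $A^\circ$ and replace $\pi$ by $\kappa\circ\pi$. This does not change the law of the other arcs. We may now assume that $V/T\to D_v=\diag(v_k:k\in\KD)$.

\paragraph{Step 2: Conversion when $V$ is known.}
For each $k,l$, collect the ends of the remaining arcs that lie at color $k$ and lead to color $l$. By Lemma~\ref{lem:ends}, these collections are jointly close to independent i.i.d.\ samples, given their sizes. The sizes are $\{1-\eps+o_P(1)\}(V^\top BV)_{kl}$. Keep a uniformly chosen subset of independent size $\Poi\{(1-2\eps)(V^\top BV)_{kl}\}$. At each $i\in\cS$, keep every edge to $\cD$ with probability $1-2\eps$. Count the retained ends by node $i$ and by the color $l$ that they lead to. These counts are close to independent $\Poi\{(1-2\eps)\theta_i(BV)_{\pi(i)l}\}$ variables.

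Now let
\[
\Psi=(1-\eps)TV^{-1}D_vN_D=(1-\eps)N_D+o(1).
\]
Change each recorded color $l$ to $k$ with probability $\Psi_{lk}$, and discard the end with the remaining probability. The new means are exactly those in \eqref{eq:lower}. Finally, permute the columns by a uniform element of $\cG$. The output is close to $X^-(\eps)$, whichever $\kappa$ arose in Step~1.

Any estimate $\widehat V=V+o_P(1)$ may be used in place of $V$, even one computed from the same arcs. Indeed, condition on the data. The Poisson sizes have means of order $T^2$, which change by $o_P(T)$. There are $O_P(T^2)$ recoloring decisions, whose probabilities are bounded below and change by $o_P(1/T)$. The two randomizations are therefore at Hellinger distance $o_P(1)$.

\paragraph{Step 3: Estimating $V$.}
For $i\in\cD$, let $Y_i$ count the remaining arcs at $i$ by the color of the other end. Let $z_i\in\KD$ minimize $\|Y_i-(1-\eps)\lambda_i\Gamma_{a\cdot}\|$ over $a$. For a matrix $V'$, let $C_i(V')_{ab}$ be the probability that this rule returns $b$ on Poisson counts with means $(1-\eps)\theta_i(BV')_{a\cdot}$.

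Let $V'$ range over a closed ball of radius $cT$ about $TD_v$, with $c$ small. The rows $\Gamma_{a\cdot}$, $a\in\KD$, are distinct. So the rule errs with probability at most $e^{-c\sqrt d}$, even after two counts are added. The derivative of $Ef(Y)$ in the $l$th Poisson mean is $E\{f(Y+e_l)-f(Y)\}$. Hence
\[
\|C_i(V')-I\|\le Ce^{-c\sqrt d},\qquad \|\nabla C_i(V')\|\le C\theta_ie^{-c\sqrt d}.
\]
Define
\[
\Phi(V')=\sum_{i\in\cD}\theta_i\,C_i(V')^{-\top}e_{z_i}e_{y_i}^\top .
\]
On the ball, $\Phi$ has Lipschitz constant $O(de^{-c\sqrt d})=o(1)$.

At the true $V$, the $i$th summand is unbiased for $\theta_ie_{\pi(i)}e_{y_i}^\top$, apart from the effect of loops. That effect is $O(\sum\theta_i^3)=o(1)$ in total. For independent Poisson variables with means $\mu_j$, the Poincar\'e inequality states that $\operatorname{Var}f(Y)\le\sum_j\mu_jE\{f(Y+e_j)-f(Y)\}^2$. Apply it to the arc counts. An added arc can change $z_i$ only at its two ends, so
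\[
E\|\Phi(V)-E\Phi(V)\|^2\le C\sum_i\lambda_i\theta_i^2e^{-c\sqrt d}\le Cd^2e^{-c\sqrt d}\to0 .
\]
With probability $1-o(1)$, $\Phi$ is therefore a contraction of the ball into itself. Its fixed point $\widehat V$ satisfies $\|\widehat V-V\|\le2\|\Phi(V)-V\|=o_P(1)$.

\paragraph{Step 4: Binary edges.}
We first turn the binary graph on $\cD$ into a Poisson network. Compute colors and labels $z_i$ from it as above, with pilot mean $\eps P(\pi)$. Only concentration bounds are needed for these labels, and they also hold for binary edges. Indeed, given the pilot edges, the other pairs are independent and have edge probabilities $\{1-\eps+o(1)\}P_{ij}$. Thus, up to an element of $\cG$, only $O_P(ne^{-c\sqrt d})$ labels are wrong. By the Cauchy--Schwarz inequality,
\[
\sum_{i:z_i\text{ wrong}}\{1+\deg(i)\}=O_P(nde^{-c\sqrt d/2}).
\]
Given its underlying simple graph, the Poisson network has independent zero-truncated Poisson multiplicities, Poisson loops and uniform directions. Generate these with $z$ in place of $\pi$. Each edge receives an extra copy, and each node a loop, with probability $O(d/n)$. So the use of $z$ matters with probability $O_P(d^2e^{-c\sqrt d/2})=o_P(1)$. The result is close to the Poisson network on $\cD$, and we run Steps 1--3 on it.

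The edges from $\cS$ to $\cD$ enter only through their counts by color. Given $y$, these are independent sums of Bernoulli variables. A sum with success probabilities $p_j$ and mean $\mu$ is at Kullback--Leibler divergence at most $\mu^{-1}\sum_jp_j^3/(1-p_j)$ from $\Poi(\mu)$ \citep{KHJ}. The total over all counts is $O(d^2/n)=o(1)$. This proves $A\succeq X^-(\eps)$. \qed

\section{Remaining proofs for Section 3}\label{sec:rest}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
By a diagonal argument, \eqref{eq:main} holds along a sequence $\eps_n\to0$, which may be taken to decrease as slowly as we wish. If $w>0$, we require $\eps_n\ge1/\log(1/w)$.

Put $g=(\|\alpha\|^2-1)/2$. A look of precision $t$ has $\Lambda(\alpha)=tg$. If the main counts have means $\lambda_i\Gamma'_{ak}$, then in $X^+(\eps)$,
\[
\frac{\Lambda_i(\alpha)}{\lambda_i}=\sum_k\Big\{e^{\eps g}\prod_a(\Gamma'_{ak})^{\alpha_a}-\sum_a\alpha_a\Gamma'_{ak}\Big\}+3\eps g+O\big\{\sqrt w\,(K/\eps)^{\|\alpha\|_1}\big\}.
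\]
On both $\cD$ and $\cS$, we have $\Gamma'_{ak}=v'_kB_{ak}\{1+O(\eps)\}$ with $v'=v+O(\eps)$. The right side therefore tends to $\psi(\alpha)$, uniformly in $i$. For $X^-$, the same limit follows directly from \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply the kernels independently to the layers and leave the other data unchanged. The total variation errors add. Composing a decision rule with these kernels changes its risk, at every parameter value, by at most their sum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write the labels as independent uniform signs $x_i$. They lie in $\Omega$ with probability $1-o(1)$. Consider estimating $x_1x_2$ by a value in $[-1,1]$ under squared loss. Let $\ell$ be the log-likelihood ratio of the oracle counts, and put $\tau=E\tanh^2(\ell/2)$. In an asymptotically Poisson experiment, the nodal log-likelihood ratios $\ell_i$ converge in law to $\ell$ under each label. The estimate $\tanh(\ell_1/2)\tanh(\ell_2/2)$ thus has risk $1-\tau^2+o(1)$.

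In the network, reveal all labels except those of nodes $1$ and $2$ and their neighbors. The two neighborhoods of radius two converge to independent labeled Poisson Galton--Watson trees \citep{MNS}. The revealed labels are balanced up to $O_P(\sqrt n)$, so the absent edges change the posterior of the hidden labels by a factor $1+o_P(1)$. The Bayes risk of the network is therefore at least $1-(\tau')^2-o(1)$. Here $\tau'$ is the second moment of the posterior mean of the root, given the tree and its labels at depth two.

Revealing the labels at depth one as well turns this second moment into $\tau$. With positive probability, the root has one child and no grandchildren. The first posterior mean is then zero and the second is not. Hence $\tau'<\tau$, which rules out $A\succeq X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:test}}\label{sec:testproof}

In layer $l$ we have $\psi(1+t,-t)=\psi(-t,1+t)=\varphi_l(t)$. By Theorem~\ref{thm:main}, we may prove the lower bound for $X^+$ and the upper bound for $X^-$.

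\paragraph{Lower bound.}
Let $\pi^{(1)}$ be uniform. Under the null, set $\pi^{(2)}=\pi^{(1)}$. Under the alternative, flip each label independently with probability $\rho=s^*e^{-cd/2}/n$. We have $se^{cd/2}\le n\rho\le\sqrt n$. So the memberships lie in $\Omega$ and satisfy the respective hypotheses with probability $1-o(1)$.

Reveal the two permutations $\kappa$. Let $f_{ab}$ be the density of a node's covariates when its labels are $(a,b)$. Put $p_0=(f_{11}+f_{22})/2$ and $p_1=(f_{12}+f_{21})/2$. The nodes are independent, with density $p_0$ under the null and $(1-\rho)p_0+\rho p_1$ under the alternative. For $z\ge0$ and $0\le t\le1$, we have $(\sqrt{1+z}-1)^2\le z^{1+t}$. The squared Hellinger distance at one node is therefore at most
\[
\rho^2+\rho^{1+t}\int p_1^{1+t}p_0^{-t}.
\]
For $0\le r\le t$, the integral is at most
\[
\int f_{12}^{1+t}f_{22}^{-r}f_{11}^{-(t-r)}+\int f_{21}^{1+t}f_{11}^{-r}f_{22}^{-(t-r)}
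=e^{d\{\varphi_1(r)+\varphi_2(t-r)+o(1)\}} .
\]
The $o(1)$ term is uniform in $r$ and $t$, by convexity. Choose $t$ as in the definition of $s^*$, and $r$ as in the definition of $\varphi(t)$. Summing over nodes gives at most $e^{-cd/2+o(d)}\to0$.

\paragraph{Upper bound.}
Let $I_l(u)=\sup_{t\ge0}\{tu-\varphi_l(t)\}$. Then $I=I_1+I_2$ is the convex conjugate of $\varphi$. Since $\varphi_l'(0)>0$, there is a compact interval $\mathcal U\subset(0,\infty)$ with $\varphi(t)=\max_{u\in\mathcal U}\{tu-I(u)\}$ for all $t\in[0,1]$. The condition $s\ge s^*e^{cd}$ gives
\[
\min_{0\le t\le1}\ \max_{u\in\mathcal U}\ \big[\log s-dI(u)+t\{du+\log(s/n)\}\big]\ge cd .
\]
The bracket is linear in $t$ and concave in $u$. By the minimax theorem, a single $u\in\mathcal U$ works for both $t=0$ and $t=1$:
\begin{equation}\label{eq:u}
se^{-dI(u)}\ge e^{cd},\qquad s^2e^{du-dI(u)}/n\ge e^{cd}.
\end{equation}

Let $\ell^{(1)},\ell^{(2)}$ be the log-likelihood ratios of a node's counts in $X^-$. Flag the node if they have opposite signs and both have absolute value at least $du$. By symmetry, the probability of a flag takes one known value $r_0$ if the node's two labels agree, and another known value $r_1$ if they differ. The G\"artner--Ellis theorem gives $r_1\ge e^{-d\{I(u)+o(1)\}}$, uniformly on $\mathcal U$. A change of measure in one layer gives $r_0\le2e^{-du}r_1$. By \eqref{eq:u},
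\[
sr_1\to\infty,\qquad (sr_1)^2/(nr_0)\to\infty .
\]

If $j$ labels differ, the number of flags has mean $nr_0+j(r_1-r_0)$ and variance at most $nr_0+jr_1$. By Chebyshev's inequality, it exceeds $nr_0+sr_1/2$ with probability $o(1)$ if $j=0$, and with probability $1-o(1)$ uniformly over $j\ge s$. Compute this number for both ways of matching the community names, and reject if it exceeds the threshold both times. Under $H_0$ one matching has $j=0$. Under $H_1$ both have $j\ge s$. \qed

\end{document}
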